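\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FRIS}{$1\mid\mathrm{rep}\mid\min_j\sum_i Z_{i,j}$}
\newcommand{\kLP}{k_{\mathrm{LP}}}

\title{Fair Repetitive Interval Scheduling with Identical Processing Times,\\
up to a Loss Polylogarithmic in the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In repetitive interval scheduling, each of $n$ clients requests a fixed time
interval on a single machine on each of $m$ days. Let $k^*$ be the largest number
of days of service that can be given to all clients simultaneously. Computing
$k^*$ is NP-hard even for identical processing times. We show that in this case,
and more generally whenever no interval lies strictly inside another interval of
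the same day, a deterministic polynomial-time algorithm serves every client on
$k^*-O(\log^2(k^*+2))$ days. The loss depends neither on the number of clients
nor on the number of days.

The core of the result is an algorithm for fair independent sets. Given a path
on $N$ vertices with color classes of size at most $k$, it finds an independent
set containing half of every class, up to an additive error of
$O(\log k\cdot\min\{\log k,\log\log N\})$. The previous bound was $O(\log N)$,
and making it sublogarithmic was posed as an open problem. We achieve this
whenever $\log k=o(\log N/\log\log N)$. The guarantee extends to weights and to
rounding fractional bipartite matchings. For arbitrary processing times we obtain
a logarithmic loss on average over the clients. Whether a constant loss is
achievable in polynomial time for identical processing times remains open.
\end{abstract}

\section{Introduction}

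A service provider that meets the same clients day after day can make up for a
rejection on one day by an acceptance on another. Fair repetitive
scheduling~\cite{equitable,fairness} turns this observation into an optimization
problem: the service that each client receives is added up over all days, and the
smallest total is to be maximized. Most problems of this kind are NP-hard. For
the provider, the next question is how much this hardness costs. If the best
solution serves everyone on $k^*$ days, how many of these days must be given up
in order to compute a solution efficiently?

Ideally, the answer should depend on $k^*$ alone. The promise made to one client
should not deteriorate merely because the system has many other clients. In this
paper we prove such a guarantee, with a loss polylogarithmic in $k^*$, for
Just-In-Time jobs with identical processing times.

\subsection{Fair Repetitive Interval Scheduling}

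We work in the model of Heeger, Hermelin, Itzhaki, Molter, and
Shabtay~\cite{source}. On day $i\in\{1,\ldots,m\}$, client $j\in\{1,\ldots,n\}$
has a job with processing time $p_{i,j}\ge1$ and due date $d_{i,j}$. The job
either occupies the machine during $(d_{i,j}-p_{i,j},d_{i,j}]$ or is rejected. A
\emph{feasible solution} selects, for each day, jobs with pairwise disjoint
intervals. We write $Z_{i,j}=1$ if the job of client $j$ on day $i$ is selected,
and $Z_{i,j}=0$ otherwise.

\begin{center}\fbox{\begin{minipage}{0.93\textwidth}
Fair Repetitive Interval Scheduling (\FRIS), optimization version\\[4pt]
\begin{tabularx}{\textwidth}{@{}lX@{}}
Input: & Integers $p_{i,j}$ and $d_{i,j}$ for all $m$ days and $n$ clients.\\
Task: & Find a feasible solution that maximizes $\min_j\sum_iZ_{i,j}$.
\end{tabularx}\end{minipage}}\end{center}

We denote the optimum by $k^*$. An instance is \emph{proper} if no job starts
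strictly later and ends strictly earlier than another job of the same day. This
holds in particular if all jobs of each day have the same processing time.
Heeger et al.\ solve the case of unit processing times by bipartite matching.
They also show that deciding whether $k^*\ge1$ is NP-hard already for three days
and identical processing times. Their study concerns exact algorithms, and does
not address approximation.

\subsection{Fair Independent Sets}

Proper instances are closely tied to the following problem. The vertices of a
path or a cycle are partitioned into color classes $V_1,\ldots,V_n$, and we seek
an independent set containing about half of every class. Aharoni et
al.~\cite{aharoni} for cycles, and Alishahi and Meunier~\cite{AM} for paths,
proved by topological arguments that $|V_j|/2-1$ vertices of every class can
always be had. Haviv~\cite{haviv} showed that finding such a set in a cycle is
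PPA-complete.

Efficient algorithms lose more. For the related necklace halving problem, with
$n$ colors and at most $k$ beads per color, Alon and Graur~\cite{AG} use
$O(n\log k)$ cuts. This bounds the total loss, but not the loss of an individual
color. The work closest to ours is by Balasubramanian, Kalyanasundaram, and
Velauthapillai~\cite{BKV}. On a union of even cycles with $N$ weighted vertices,
they lose $O(\log N)$ in every color, and they derive logarithmic guarantees for
a matrix scheduling problem, bipartite $b$-matchings, and matroid intersection.
Their main open question is whether the error can be made sublogarithmic or
constant.

\subsection{Our Contribution}

To avoid special cases for small arguments, we write $\lg x=\log_2(x+2)$ and
\[
  \lambda(k,N)=\lg k\cdot\min\{\lg k,\ \lg\lg N\}.
\]
All constants hidden in our $O$-notation are absolute. We have not tried to
optimize them.

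\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm that, given a proper instance
of \FRIS, finds a feasible solution serving every client on at least
$k^*-O(\lambda(k^*,nm))$ days. In particular, the loss is $O(\lg^2k^*)$ for all
$n$ and $m$.
\end{theorem}

Theorem~\ref{thm:main} follows from our main technical result, which we prove in
Section~\ref{sec:halving}.

\begin{theorem}\label{thm:halving}
Let $G$ be a disjoint union of paths and even cycles on $N$ vertices. Suppose
that every vertex has a color and a rational utility in $[0,1]$, and that every
color has total utility at most $k$. One can find in deterministic polynomial
time an independent set that contains at least half of the utility of every
color, minus $O(\lambda(k,N))$.
\end{theorem}

To our knowledge, this is the first polynomial-time guarantee that is independent
of $N$ and subpolynomial in $k$. It is $o(\log N)$ whenever
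$\log k=o(\log N/\log\log N)$, which answers the sublogarithmic part of the
question of~\cite{BKV} for their cycle lemma and for $b$-matchings in this range.
For larger $k$ we do not improve on their bound. An error of $o(\log k)$ would
improve the number of cuts of Alon and Graur (see Section~\ref{sec:open}).

Our algorithm rounds the natural linear program, whose value we denote by $\kLP$.
We need to know that this value is almost attained. This is a rather direct
consequence of the path theorem of~\cite{AM}; a similar gap statement for a
different problem appears in~\cite[Appendix B]{BKV}.

\begin{theorem}\label{thm:gap}
Every proper instance satisfies $\kLP-2\le k^*\le\kLP$.
\end{theorem}

Finally, we consider arbitrary processing times. Here the linear program can be
much further from $k^*$, but the method of~\cite{AG} still protects the average
client.

\begin{theorem}\label{thm:general}
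For arbitrary processing times the following hold.
\begin{itemize}
\item[$(i)$] There are instances with arbitrarily large $\kLP$ and
$k^*\le\kLP-\Omega(\sqrt{\kLP})$.
\item[$(ii)$] Given an integer $1\le k\le\kLP$, one can find in polynomial time a
feasible solution with $\sum_j\max\{0,\,k-\sum_iZ_{i,j}\}=O(n\lg k)$.
\end{itemize}
\end{theorem}

\paragraph{Techniques.}
We reduce scheduling to paths by repeated halving, following Lov\'asz, Spencer,
and Vesztergombi~\cite{LSV} and~\cite[Proposition 1]{AM}; rounding one binary
digit at a time is also the route taken in~\cite{BKV}. On a path we alternate
between linear algebra and cutting, as Alon and Graur do. Each cut deletes a
vertex, and the difficulty is to keep the deletions from piling up on a few
colors. Our new ingredient is a potential for each color, of range $O(\log k)$,
together with a cutting rule under which a color's expected loss is paid for by a
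drop in its \emph{own} potential. Colors that still lose too much are scattered.
We freeze them and finish the remaining small components exhaustively, in the
manner of Beck's algorithm for the local lemma~\cite{beck}.

\section{Fractional Schedules and Spread Sets}\label{sec:prelim}

A \emph{fractional schedule} assigns a value $x_{i,j}\in[0,1]$ to every job so
that, on each day, the jobs containing any given point in time have total value
at most one. It suffices to impose this at the due dates. We let $\kLP$ be the
maximum of $\min_j\sum_ix_{i,j}$ over all fractional schedules. It is computable
in polynomial time, and $k^*\le\kLP$.

It will be convenient to treat jobs and vertices alike as \emph{items}. A set $V$
of items is partitioned into nonempty color classes $V_1,\ldots,V_n$, and each
item $v$ has a utility $u_v\in[0,1]$. For $I\subseteq V$ and $x\in[0,1]^V$ we
write
\[
 u_j(I)=\sum_{v\in I\cap V_j}u_v \qquad\text{and}\qquad
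 u_j(x)=\sum_{v\in V_j}u_vx_v .
\]
In the scheduling problem, the color of a job is its client and all utilities are
one.

\begin{definition}
Let $V$ be linearly ordered and $x\in[0,1]^V$. A set $I\subseteq V$ is
\emph{$x$-spread} if $|I\cap Q|\le\lceil\sum_{v\in Q}x_v\rceil$ for every set $Q$
of consecutive items.
\end{definition}

\begin{lemma}\label{lem:order}
Order the jobs of a proper instance by day, then by due date, and then by
starting time. If $x$ is a fractional schedule, then every $x$-spread set is a
feasible solution.
\end{lemma}
\begin{proof}
Since the instance is proper, both the starting times and the due dates are
non-decreasing within a day. So the jobs of a day that contain a given point in
time are consecutive. Their total value is at most one, and hence a spread set
contains at most one of them.
\end{proof}

We also use the Hobby--Rice theorem~\cite{HR}: for integrable real functions
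$g_1,\ldots,g_n$ on an interval, there is a piecewise constant function $\chi$
with values $\pm1$ and at most $n$ sign changes such that $\int\chi g_j=0$ for
all $j$.

\section{From Paths to Schedules}\label{sec:lifting}

In this section we prove Theorem~\ref{thm:gap}, and derive Theorem~\ref{thm:main}
from Theorem~\ref{thm:halving}. For unit utilities the following lemma is due to
Alishahi and Meunier~\cite{AM}. We include a proof since we need it with weights.

\begin{lemma}\label{lem:exist}
Every path on a set $V$ of items has an independent set $I$ with
$u_j(I)\ge u_j(V)/2-1$ for all $j$.
\end{lemma}
\begin{proof}
We may assume that $\sum_{v\in V_j}\pm u_v\ne0$ for every $j$ and all choices of
signs. Indeed, such utilities are dense in $[0,1]^V$ and there are finitely many
independent sets, so the general case follows by taking a limit.

Let the path be $v_1,\ldots,v_N$. Let $g_j$ equal $(-1)^iu_{v_i}$ on $(i-1,i)$ if
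$v_i\in V_j$, and zero elsewhere on $[0,N]$. Take $\chi$ from the Hobby--Rice
theorem. Call $v_i$ \emph{split} if $\chi$ changes sign inside $(i-1,i)$. By our
assumption every color has a split vertex. As there are at most $n$ sign changes,
every color has exactly one, and no sign change occurs at an integer.

Put an unsplit vertex $v_i$ into $I$ if $(-1)^i\chi=1$ on $(i-1,i)$, and into
$I'$ otherwise. The function $\chi$ agrees on two adjacent unsplit vertices, so
$I$ is independent. We have $u_j(I)+u_j(I')\ge u_j(V)-1$, and $\int\chi g_j=0$
gives $|u_j(I)-u_j(I')|\le1$. The lemma follows.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $V$ be an ordered set of $N$ items, and let $x\in[0,1]^V$ satisfy
$u_j(x)\le k$ for all $j$.
\begin{itemize}
\item[$(i)$] There is an $x$-spread set $I$ with $u_j(I)\ge u_j(x)-2$ for all $j$.
\item[$(ii)$] For rational input, an $x$-spread set $I$ with
$u_j(I)\ge u_j(x)-O(\lambda(k,N))$ for all $j$ can be found in deterministic
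polynomial time.
\end{itemize}
\end{lemma}

Part $(ii)$ relies on Theorem~\ref{thm:halving}, whose proof uses only part $(i)$.

\begin{proof}
Fix an integer $r$, and form a string by replacing each item $v$ with
$\lfloor2^rx_v\rfloor$ consecutive copies. Color $j$ has utility at least
$2^r(u_j(x)-N2^{-r})$ in this string. For $h=r,r-1,\ldots,1$ do the following.
First, while some color has utility more than $2^hk+1$, discard one of its
copies. Then regard the remaining copies, in their order, as a path. Keep only an
independent set of this path that retains half of the utility of each color, up
to an error $e_h\ge0$.

Suppose that color $j$ has utility at least $2^h(u_j(x)-\delta)$ before step $h$,
where $\delta\ge0$. This bound is at most $2^hk$, so it survives the discarding.
After the step the utility is at least $2^{h-1}(u_j(x)-\delta-e_h/2^{h-1})$.
Hence the final utility of color $j$ is at least
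\begin{equation}\label{eq:lift}
  u_j(x)-N2^{-r}-\sum_{h=1}^r e_h/2^{h-1}.
\end{equation}
Between any two copies kept in a step lies another vertex of that step's path. So
each step at least doubles the minimum distance between remaining copies in the
original string, and the survivors are at pairwise distance at least $2^r$. A set
$Q$ of consecutive items has at most $2^r\sum_{v\in Q}x_v$ copies, all
consecutive, and so at most $\lceil\sum_{v\in Q}x_v\rceil$ survivors. In
particular no item survives twice, and the surviving items form an $x$-spread
set.

For $(i)$, Lemma~\ref{lem:exist} gives $e_h=1$, and \eqref{eq:lift} is at least
$u_j(x)-2-N2^{-r}$. Some subset of $V$ is obtained for infinitely many $r$, and
it has the desired property. For $(ii)$, choose $r$ with $N\le2^r<2N$.
Theorem~\ref{thm:halving} gives
$e_h=O(\lambda(2^hk+1,2N^2))=O(h^2\lambda(k,N))$, and so the total error in
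\eqref{eq:lift} is $O(\lambda(k,N))$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:gap} and~\ref{thm:main}]
Compute an optimal fractional schedule $x$, and scale down the values of each
client so that they sum to exactly $\kLP$. Lemmas~\ref{lem:order}
and~\ref{lem:lift}$(i)$ give $k^*\ge\kLP-2$. Lemmas~\ref{lem:order}
and~\ref{lem:lift}$(ii)$ give a feasible solution that serves every client on at
least $\kLP-O(\lambda(\kLP,nm))\ge k^*-O(\lambda(k^*,nm))$ days.
\end{proof}

\section{Halving Paths and Cycles in Polynomial Time}\label{sec:halving}

We now prove Theorem~\ref{thm:halving}. It suffices to treat small color classes.

\begin{lemma}\label{lem:core}
The conclusion of Theorem~\ref{thm:halving} holds if $k$ is an integer with
$2\le k\le N$ and every color class has at most $k$ vertices.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:halving} from Lemma~\ref{lem:core}]
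Remove the vertices of utility zero. We may assume that $N\ge2$ and, by capping
$k$ at $N$ and rounding it up, that $k$ is an integer with $2\le k\le N$. Sort
each color class by non-increasing utility and split it into consecutive groups
of $k$ vertices, the last possibly smaller. Let $\mu_1,\mu_2,\ldots$ be the
largest utilities in the groups of one color. Since $k\mu_{g+1}$ is at most the
utility of group $g$, we have $\sum_g\mu_g\le2$. Make every group a color of its
own, divide its utilities by $\mu_g$, and apply Lemma~\ref{lem:core}. An original
color then loses $\sum_g\mu_g\cdot O(\lambda(k,N))=O(\lambda(k,N))$.
\end{proof}

The rest of the section proves Lemma~\ref{lem:core}.

\subsection{States and pieces}\label{sec:states}

The notions of this subsection apply to any bipartite graph on $V$, with sides
$A$ and $B$. Given $x\in[0,1]^V$, a vertex $v$ is \emph{live} if $0<x_v<1$, and a
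color is live if it has a live vertex. We call $x$ a \emph{state} if
$x_v+x_{v'}\le1$ for every edge $vv'$, with equality when both ends are live. The
\emph{pieces} of a state are the connected components of the subgraph induced by
the live vertices. A state without live vertices is an independent set.

We start from the state $x\equiv1/2$. To \emph{delete} a live vertex means to set
its value to zero. This yields a state, and lowers $u_j(x)$ by at most one, for
the color $j$ of that vertex only. To \emph{reduce} a state means to apply the
following lemma, which is the linear algebra step of~\cite{AG}.

\begin{lemma}\label{lem:reduce}
Given a state, one can compute in polynomial time a state with the same values
$u_j(x)$, all of whose pieces are pieces of the given state, and in which any $h$
pieces together contain at least $h$ colors, for every $h$.
\end{lemma}
\begin{proof}
On a piece $Q$, the state equals some $y_Q$ on $Q\cap A$ and $1-y_Q$ on
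$Q\cap B$. All neighbors of $Q$ outside $Q$ have value zero, so the numbers $y_Q$
may be changed freely within $[0,1]$. Let $a_Q\in\mathbb R^n$ have entries
$u_j(Q\cap A)-u_j(Q\cap B)$. Move to a vertex of the polytope of all $y'$ with
$0\le y'_Q\le1$ and $\sum_Qy'_Qa_Q=\sum_Qy_Qa_Q$. This preserves every $u_j(x)$.
At a vertex, the vectors $a_Q$ with $0<y'_Q<1$ are linearly independent, so any
$h$ of them have at least $h$ coordinates in the union of their supports.
\end{proof}

\subsection{The algorithm}

\paragraph{Preprocessing.}
Reduce the initial state. By Hall's theorem we can choose one vertex from each
piece so that their colors are distinct. Delete these vertices. All pieces are
now paths. Next, divide every piece into runs of exactly $k$ consecutive
vertices, followed by a remainder of fewer than $k$ vertices. Any $h$ runs
contain at least $h$ colors, since every class has at most $k$ vertices. So we
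can again delete one vertex from each run, all of distinct colors. Every color
has lost at most two, and from now on every piece is a path with fewer than $2k$
vertices.

\paragraph{Parameters.}
Let $q$ be the least positive integer with $2^q\ge\min\{k,(q+1)\ln N\}$, and let
$s$ be the least positive integer with $k^s\ge n$. Thus
$q=O(\min\{\lg k,\lg\lg N\})$ and $k^s\le nk$. Set
\[
 \gamma=16(q+1),\qquad \beta=14000\,(q+1)\ln k,\qquad t=\lceil12\beta\rceil,
 \qquad R=\lceil640\,(q+1)\ln k\ln N\rceil .
\]
Let $\varepsilon=0$ if $2^q\ge k$, and $\varepsilon=2^{-q}$ otherwise. As
$R\le700(q+1)\ln k\ln N$, in both cases
\begin{equation}\label{eq:leak}
   \varepsilon R\le700\ln k .
\end{equation}

\paragraph{Bookkeeping.}
For a live vertex $v$, let $\ell(v)$ be the number of vertices in its piece. For
each color define
\[
   P_j=1+\sum_{v\in V_j\text{ live}}\ell(v).
\]
Then $1\le P_j\le1+2k^2\le k^4$, and $P_j\ge2$ if $j$ is live. Pieces only shrink
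or disappear, so $P_j$ never increases. Let $c_j$ count the vertices of color $j$
deleted in Step~3 below. A color is \emph{exhausted} once $c_j=t$. Link two live
colors if they occur in a common piece, and call the connected components of this
relation \emph{clusters}.

\paragraph{Rounds.}
While there are live vertices, perform the following round.
\begin{enumerate}
\item Reduce the state.
\item \emph{Finish} every cluster with fewer than $s$ colors, using
Lemma~\ref{lem:finish}.
\item Give every live vertex $v\in V_j$ the \emph{weight}
$\omega(v)=\ell(v)/P_j$. These weights stay fixed until the round ends. Visit
each of the current pieces once. If, at the time of the visit, its vertices of
non-exhausted colors have total weight at least $1/4$, then \emph{cut} the piece:
delete one of these vertices, chosen as in Section~\ref{sec:cut}.
\end{enumerate}
Note that in Step 3 the total weight of a live color is
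$(P_j-1)/P_j\in[1/2,1)$.

\begin{lemma}\label{lem:finish}
Given a cluster with fewer than $s$ colors, one can in polynomial time replace
$x$ on its pieces by an independent set, so that $u_j(x)$ drops by at most three
for the colors of the cluster and is unchanged for all other colors.
\end{lemma}
\begin{proof}
Concatenate the pieces of the cluster, and round the utilities down to multiples
of $1/k$. The rounding costs at most one per color. By Lemma~\ref{lem:lift}$(i)$,
some $x$-spread subset of these vertices loses at most two more per color. It is
independent, since the two ends of an edge are consecutive and have total value
one. An independent set with this guarantee is found by dynamic programming along
the concatenation. For every prefix we record which vectors of rounded utilities
are attained by an independent set, with and without the last vertex. There are
at most $(k^2+1)^s\le k^{3s}\le(nk)^3$ such vectors.
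\end{proof}

A color loses at most $2$ in the preprocessing, at most $t$ in Step~3, and at
most $3$ in Step~2, after which it is no longer live. So if the algorithm stops,
every color has lost at most $t+5=O(\lambda(k,N))$. It remains to choose the cuts
so that the algorithm does not get stuck on exhausted colors.

\subsection{Choosing the cuts}\label{sec:cut}

We first describe a random cut of a piece $Q$. Consider the first and the last
$\lceil|Q|/2\rceil$ vertices of $Q$, and take the half in which the non-exhausted
colors have the larger weight $w$. Then $w\ge1/8$. List the vertices of
non-exhausted colors in this half, going from the end of $Q$ towards its middle.
Let them \emph{own} consecutive subintervals of $[0,w)$, where the subinterval of
$v$ has length $\omega(v)$. Divide $[0,w)$ into $q+1$ \emph{zones} of equal
length, numbered $0,1,\ldots,q$ from left to right. Choose zone $i$ with
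probability $2^{-i}$ for $1\le i<q$, and zone $q$ with the remaining probability
$2^{-(q-1)}$. Delete the owner of a uniformly random point of the chosen zone.

The reason for this distribution is that a vertex benefits from a cut that falls
between it and the middle of $Q$. For every zone but the last, this is at least
as likely as being hit. The last zone is hit very rarely.

Let $\delta(v)$ be the amount by which the cut lowers $\ell(v)$, where
$\delta(v)=|Q|$ for the deleted vertex. Every $v\in Q$ has $\delta(v)\ge1$. If
zone $i$ is chosen, then every owner of a point in zones $0,\ldots,i-1$ is either
deleted or left in a piece with at most $\lceil|Q|/2\rceil-1$ vertices, so it has
$\delta(v)\ge|Q|/2$. Let $P_j$ and $P'_j$ denote the values just before and after
the cut. Since $P_j$ is at most its value when the weights were fixed,
\begin{equation}\label{eq:drop}
 \ln\frac{P_j}{P'_j}\ \ge\ \frac{P_j-P'_j}{P_j}\ \ge
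 \sum_{v\in Q\cap V_j}\omega(v)\,\frac{\delta(v)}{|Q|}.
\end{equation}

\begin{lemma}\label{lem:onecut}
Let $S$ be a set of colors, and let $f_i=f_i(S)\in[0,1]$ be the fraction of zone
$i$ owned by vertices with a color in $S$. The random cut multiplies
$\prod_{j\in S}(3/2)^{c_j}P_j^{\gamma}$ by a factor whose expectation is at most
$1+\varepsilon f_q$.
\end{lemma}
\begin{proof}
Condition on choosing zone $i$. The product of the terms $(3/2)^{c_j}$ grows by
the factor $1+f_i/2$ in expectation. A zone has length $w/(q+1)\ge2/\gamma$, and
$|Q|\le2k$. So by \eqref{eq:drop}, whichever point is chosen,
\[
 \gamma\sum_{j\in S}\ln\frac{P_j}{P'_j}
 \ \ge\ 2\Big(\frac{f_1+\cdots+f_{i-1}}2+\frac{f_q}{2k}\Big)
 \ =\ f_1+\cdots+f_{i-1}+\frac{f_q}k .
\]
Averaging over $i$, the expected factor is at most $e^{-f_q/k}E_1$, where
\[
  E_q=1+\frac{f_q}2\qquad\text{and}\qquad
  E_i=\frac12\Big(1+\frac{f_i}2\Big)+\frac12\,e^{-f_i}E_{i+1}
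  \quad\text{for }1\le i<q .
\]
We have $e^{-f}\le1-f/2$ for $f\in[0,1]$. Hence $E_{i+1}\le1+a$ with $a\ge0$
implies $E_i\le1+a/2$, and therefore $E_1\le1+2^{-q}f_q$. If $2^q<k$, this is the
claimed bound. If $2^q\ge k$, then $e^{-f_q/k}(1+2^{-q}f_q)\le1$.
\end{proof}

We now make the choice deterministic. Let $H$ be the graph on the colors in which
$j$ and $j'$ are adjacent if $j=j'$ or some edge of $G$ joins $V_j$ and $V_{j'}$.
Every color has at most $2k+1\le k^3$ neighbors. Let $\mathcal S$ be the family
of vertex sets of walks in $H$ with $s$ vertices, counted with repetitions. Then
$|\mathcal S|\le n\,k^{3s}\le k^{4s}\le(nk)^4$, and $\mathcal S$ can be listed in
polynomial time.

For each $S\in\mathcal S$ we keep a number $D_S$. It is initially one, and is
multiplied by $1+\varepsilon f_q(S)$ at every cut. This multiplier does not
depend on which vertex is deleted. Define
\[
  \Phi=\sum_{S\in\mathcal S}\ \frac1{D_S}\prod_{j\in S}(3/2)^{c_j}P_j^{\gamma}.
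\]
By Lemma~\ref{lem:onecut}, a random cut does not increase $\Phi$ in expectation.
\emph{Among the vertices that the random cut deletes with positive probability,
the algorithm deletes one that minimizes the new value of $\Phi$.} Steps 1 and~2
can only lower the numbers $P_j$. Thus $\Phi$ never increases.

\begin{lemma}\label{lem:scattered}
At all times during the first $R$ rounds the following holds. If a set $C$ of at
least $s$ colors is connected in $H$, then at most $|C|/4$ of its colors are
exhausted.
\end{lemma}
\begin{proof}
Fix $S\in\mathcal S$. A zone has length at least $1/(8(q+1))$. So when a piece
$Q$ is cut, $f_q(S)$ is at most $8(q+1)$ times the weight of the colors of $S$ in
$Q$. Within one round, these weights sum to at most $|S|\le s$. By
\eqref{eq:leak},
\[
  \ln D_S\le8(q+1)\,s\,\varepsilon R\le5600\,(q+1)\,s\ln k .
\]
After the preprocessing we have $\Phi\le k^{4s}\cdot k^{4\gamma s}$, and so
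$\ln\Phi\le68(q+1)s\ln k$ at all times. As $P_j\ge1$, it follows that
\[
  \sum_{j\in S}c_j\ \le\ \frac{\ln\Phi+\ln D_S}{\ln(3/2)}
  \ \le\ \frac{5668\,(q+1)\,s\ln k}{\ln(3/2)}\ \le\ \beta s .
\]
A walk around a spanning tree of $C$ has $2|C|-1$ vertices. Split it into
$\lceil(2|C|-1)/s\rceil\le3|C|/s$ walks with $s$ vertices each, padding the last
one with loops. This gives $\sum_{j\in C}c_j\le3\beta|C|$. An exhausted color
contributes $t\ge12\beta$ to this sum, and the lemma follows.
\end{proof}

\subsection{The number of rounds}

\begin{lemma}\label{lem:rounds}
The algorithm stops after at most $R$ rounds.
\end{lemma}
\begin{proof}
Let $\Lambda=\sum_j\ln P_j$, which never increases. Consider one of the first $R$
rounds, and suppose that $n'>0$ colors are live when Step~3 begins. At this
moment $\Lambda\le4n'\ln k$. Step 2 only removes whole pieces, so by
Lemma~\ref{lem:reduce} there are at most $n'$ pieces. Every cluster has at least
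$s$ colors and is connected in $H$.

Call one of these $n'$ colors \emph{good} if it is still not exhausted at the end
of the round. Applying Lemma~\ref{lem:scattered} at that time to each of the
clusters above shows that at least $3n'/4$ colors are good. Their total weight is
at least $3n'/8$. The pieces in which good colors have weight less than $1/4$
account for at most $n'/4$ of it. Hence the other pieces contain good weight at
least $n'/8$, and each of them is cut when it is visited.

In such a cut, $w$ is at least half of the good weight of the piece. Zone $0$ is
never chosen, so all its owners have $\delta(v)\ge|Q|/2$. By \eqref{eq:drop}, the
cut lowers $\Lambda$ by at least $w/(2(q+1))$. Altogether Step~3 lowers $\Lambda$
by at least $n'/(32(q+1))$, and thus multiplies it by at most
\[
   1-\frac1{128(q+1)\ln k}.
\]
Initially $\Lambda\le4n\ln k\le4N^2$. If a live vertex remained after $R$ rounds,
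we would get $\ln2\le\Lambda\le4N^2\cdot N^{-5}\le1/2$, a contradiction.
\end{proof}

All numbers in the algorithm have polynomial length. For $x$, this is because
each of the at most $R+1$ reductions multiplies the common denominator by a
subdeterminant of the matrix $(a_Q)$, taken after scaling the utilities to
integers. For $\Phi$, it is because there are at most $N$ cuts, and each
multiplier $1+\varepsilon f_q(S)$ is a rational number of polynomial length. This
completes the proof of Lemma~\ref{lem:core}, and with it the proofs of
Theorems~\ref{thm:halving} and~\ref{thm:main}.

\section{Arbitrary Processing Times}\label{sec:general}

This section proves Theorem~\ref{thm:general}.

\begin{proof}[Proof of part $(i)$]
Let $h\ge4$ be a power of two, and let $(M_{a,i})$ be an $h\times h$ Hadamard
matrix whose first row is all ones. We create one \emph{long} client. For every
row $a\ge2$ and every sign $\sigma$, we create a group of $h$ \emph{short}
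clients. On each day $i\le h$, the jobs of the short clients are pairwise
disjoint, and the long job meets exactly the jobs of the groups $(a,\sigma)$ with
$M_{a,i}=\sigma$. On $h/4$ further days, all short jobs coincide and the long job
is disjoint from them.

On the first $h$ days give value $1/2$ to all jobs that are in a conflict and
value $1$ to the others, and on the remaining days give value $1$ to the long
job. This shows that $3h/4\le\kLP\le5h/4$.

Now take a solution that serves every client on at least $3h/4-g$ days, where
$0\le g\le h/8$. Let $T$ be the set of days $i\le h$ on which the long job is
rejected, so that $|T|\le h/2+g$. Each group has a member that is not served on
any of the further days. Hence $|\{i\in T:M_{a,i}=\sigma\}|\ge h/4-g$ for all
$a\ge2$ and both signs. This gives $|T|\ge h/2-2g$ and
$|\sum_{i\in T}M_{a,i}|\le3g$. By Parseval's identity,
\[
 \frac h4\cdot\frac{3h}8\ \le\ |T|\,(h-|T|)
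 =\sum_{a\ge2}\Big(\sum_{i\in T}M_{a,i}\Big)^2\ \le\ 9g^2h .
\]
So $g\ge\sqrt{h/96}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of part $(ii)$]
Take a fractional schedule in which every client has total value exactly $k$, and
choose $r$ with $m\le2^r<2m$. Make $\lfloor2^rx_{i,j}\rfloor$ copies of each job.
At most $2^r$ copies overlap at any time, so greedy interval coloring partitions
them into $2^r$ feasible solutions. Together these contain at least $2^r(k-1)$
jobs of each client.

For $h=r,\ldots,1$ we turn $2^h$ solutions into $2^{h-1}$. Discard jobs until
every client has at most $K=2^hk$ jobs in total, and pair up the solutions. The
jobs that lie in exactly one solution of a pair induce a bipartite interval
graph, which is a forest. Let $F$ be the disjoint union of these forests, and
consider the state $x\equiv1/2$ on $F$.

The forest has at most $nK$ vertices. Root its trees, and repeatedly delete a
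lowest vertex whose remaining subtree has more than $K$ vertices. After at most
$n$ deletions all pieces have at most $K$ vertices. Then repeat the following
$\lfloor\log_2K\rfloor+1$ times: reduce the state, and delete a centroid from
each of the at most $n$ pieces. Each repetition halves the maximum size of a
piece, so we end with an independent set of $F$. Replace each pair by its common
jobs together with its part of this set.

If $e_{j,h}$ vertices of client $j$ were deleted, then $j$ keeps at least half of
its jobs minus $e_{j,h}$, and $\sum_je_{j,h}\le n(h+\log_2k+2)$. As in
\eqref{eq:lift}, client $j$ is finally served on at least
$k-1-\sum_he_{j,h}/2^{h-1}$ days. Summing the shortfalls gives $O(n\lg k)$.
\end{proof}

\section{Summary and Discussion}

For proper instances of \FRIS, and so for identical processing times, the optimum
is determined up to an additive two by a linear program, and a solution within
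$O(\lg^2k^*)$ of it can be constructed in polynomial time.

\subsection{Generalizations}

\begin{itemize}
\item \emph{Several machines, utilities, and individual targets.} Suppose that a
proper instance has $M$ identical machines, that jobs have rational utilities in
$[0,1]$, and that client $j$ asks for total utility $k_j\le k$. Allow total value
$M$ at each point in time in the linear program. A spread set then has at most
$M$ overlapping jobs, and so fits on $M$ machines. If the targets are
fractionally achievable, Lemma~\ref{lem:lift} gives every client
$k_j-O(\lambda(k,nm))$ in polynomial time.

\item \emph{Matchings.} Consider a loopless multigraph whose $N$ edges are items,
and call an edge set a $b$-matching if it has at most $b_v$ edges at each vertex
$v$. Let $x$ be given as a rational convex combination of $b$-matchings, with
$u_j(x)\le k$ for all $j$. Then a $b$-matching $I$ with
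$u_j(I)\ge u_j(x)-O(\lambda(k,N))$ for all $j$ can be found in polynomial time.

To see this, reduce the combination to at most $N+1$ terms, and let $2^r$ be the
least power of two that is at least $N(N+1)$. Rounding the coefficients down to
multiples of $2^{-r}$ costs at most one per color, and gives a list of $2^r$
possibly empty $b$-matchings. Pair them up. For a pair $(I_1,I_2)$, match at each
vertex as many edges of $I_1\setminus I_2$ as possible with edges of
$I_2\setminus I_1$, and declare matched edges adjacent. This defines a bipartite
graph of maximum degree two. Any of its independent sets, together with
$I_1\cap I_2$, is a $b$-matching. Apply Theorem~\ref{thm:halving} to the disjoint
union of these graphs over all pairs, and repeat, with the discarding and the
accounting of Lemma~\ref{lem:lift}.

In a bipartite multigraph every fractional $b$-matching can be written as such a
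combination in polynomial time~\cite{schrijver}. So the error $O(\log N)$
in~\cite[Theorem 2]{BKV} can be replaced by $O(\lambda(k,N))$. The same argument
rounds a given convex combination of independent sets of a claw-free graph, since
the symmetric difference of two such sets induces paths and even cycles.
\end{itemize}

\subsection{Open problems}\label{sec:open}

\begin{itemize}
\item Can the error in Theorem~\ref{thm:halving} be lowered to $O(\lg k)$?

\item Can it be made $o(\log k)$, or even constant? This would improve on the
$O(n\log k)$ cuts of~\cite{AG}, by a reduction similar to that of~\cite{haviv}.
Replace each bead of color $j$ by two consecutive vertices of colors $j$ and
$j'$, and take an independent set with error $e\ge1$. Give a bead to the first or
second thief if its first or second vertex is chosen. At most $2ne$ beads are
unassigned, and a bead of the second thief is never directly followed by one of
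the first. Cutting out $O(e)$ beads of each color to correct the counts yields a
fair split with $O(ne)$ cuts.

\item With individual targets, can the loss of client $j$ be made polylogarithmic
in its own target $k_j$, rather than in the largest one?
\end{itemize}

\end{document}
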